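# Exact uniform convergence rates for regression trees with few regressors per node

Claude

*Autonomous unpublished manuscript*

A regression tree that fits a polynomial in only two variables to each leaf can be displayed with contour plots. Kim, Loh, Shih and Chaudhuri gave conditions under which such trees are uniformly consistent. We determine how fast they can converge. Suppose that the number $d$ of predictors is fixed, that their density on a cube is bounded above and away from zero, and that the errors have a bounded exponential moment and a bounded density. For least squares fits of degree $m\ge1$ and Hölder smoothness $1\le s\le m+1$, the best worst-case uniform rate is $(\log n/n)^{1/(d+2/s)}$. A tree chosen from the data attains it without knowledge of $s$. No tree with axis-parallel splits does better, even if its splits and regressors are chosen with knowledge of the errors and the regression function. The result extends to any number of regressors, with a modified exponent, if each leaf model has at least three coefficients.

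Keywords: Lower bound, oracle inequality, piecewise polynomial, regression tree, uniform convergence

## 1. Introduction

Breiman (2001) graded trees A+ for interpretability but only B for prediction. How much of the lost accuracy is due to the algorithms that grow trees, and how much to the form of the model?

Consider the models of Kim *et al*. (2007), which fit a polynomial in two selected regressors to each leaf. For the Boston housing data, with 13 predictors, the whole fit is conveyed by a tree diagram and a few contour plots. Their Theorem 1, which builds on Chaudhuri *et al*. (1994), gives uniform consistency in probability if the leaves shrink, their sample sizes grow faster than $\log n$, and an eigenvalue condition holds. It supplies no rate, and it leaves these conditions on the partition to be verified.

Rates have since been found for other trees. Cattaneo and Farrell (2013) obtain optimal uniform rates for polynomials in all the variables on fixed partitions. Chatterjee and Goswami (2021) prove mean squared error bounds for optimal piecewise polynomial trees on a lattice. For response-dependent partitions with constant leaves, Wager and Walther (2015) prove uniform concentration, Bettinger *et al*. (2026) obtain the uniform rate $(\log n/n)^{1/(d+2)}$, and Xu *et al*. (2026) obtain locally adaptive rates under structural assumptions.

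The lower bounds known to us for trees concern a particular algorithm (Cattaneo *et al*., 2022) or require the partition to be independent of the responses being fitted (Tan *et al*., 2022; Bettinger *et al*., 2026). This leaves open whether a rule that sees the responses could use many small leaves, placed so that the errors in each nearly cancel.

Our goal is to: (i) replace the consistency theorem by a finite-sample bound; (ii) construct a tree that needs no assumptions on its partition; and (iii) show that no choice of splits can improve its rate. The first two tasks use standard tools. The third is our main contribution.

With $r$ regressors per leaf, degree $m$, and smoothness $1\le s\le m+1$, the rate is

$$\rho_n=\left(\frac{\log n}{n}\right)^{1/(2+\nu)},\qquad \nu=d-r+\frac rs. \tag{1}$$

It is exact under conditions (A1)–(A3) of Section 3 whenever the leaf model has at least three coefficients. Table 1 gives examples. If $r<d$ and $s>1$, the rate is polynomially slower than the unrestricted minimax rate $(\log n/n)^{s/(2s+d)}$ of Stone (1982).

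Table 1. Best worst-case exponent of $\log n/n$ under (A1)–(A3), for $s=m+1$ and $d\ge2$

| Leaf model | $r$ | $m$ | Exponent |
|---|---|---|---|
| One-regressor quadratic | 1 | 2 | $3/(3d+4)$ |
| Two-regressor linear | 2 | 1 | $1/(d+1)$ |
| Two-regressor quadratic | 2 | 2 | $3/(3d+2)$ |
| Multiple linear | $d$ | 1 | $2/(d+4)$ |

Section 2 defines the method and Section 3 proves the upper bounds. Section 4 shows that splits cannot cancel the errors in nearly all leaves at once. We deduce the lower bound in Section 5 and discuss its scope in Section 6.

## 2. Regression tree method

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations with $X_i\in[0,1]^d$ and $Y_i=g(X_i)+\epsilon_i$, where $E(\epsilon_i\mid X_i)=0$. Fix $m\ge0$ and $1\le r\le d$. For a set $J$ of $r$ variables, let $\mathcal P_J$ be the space of polynomials in these variables of total degree at most $m$. Its dimension is $D=\binom{m+r}{r}$. Kim *et al*. treat $r=2$.

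A *tree* $T$ is obtained from the cube by recursive splits of the form $x_j\le c$. Each leaf $t$ carries a set $J_t$ for which the least squares fit $\hat g_t\in\mathcal P_{J_t}$ to the data in $t$ is unique. The estimate $\hat g_T$ equals $\hat g_t$ on $t$. We write $\|\cdot\|$ for the supremum norm on the cube. Given a constant $\tau$, we choose a tree as follows.

Step 1. Let $j_n$ be the largest integer with $2^{j_nd}\le n/(\log n)^2$. For $0\le j\le j_n$, fit a polynomial of degree at most $m$ in all $d$ variables by least squares to each dyadic cube of side $2^{-j}$, using zero if the fit is not unique. Call the result $\tilde g_j$, and put $v_j=(2^{jd}\log n/n)^{1/2}$.

Step 2. Find the smallest $j$ such that $\|\tilde g_j-\tilde g_l\|\le\tau v_l$ for all $j<l\le j_n$. Let $\tilde g=\tilde g_j$.

Step 3. Enumerate the trees with rational split points. Let $\hat T$ be the first for which $\|\hat g_T-\tilde g\|$ is within $1/n$ of its infimum over these trees.

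Step 2 is the method of Lepskii (1991). Choosing a tree to imitate a more accurate predictor is an idea of Breiman and Shang (1996). Here $\tilde g$ only selects the splits and regressors, and the leaf models remain ordinary least squares fits to the responses.

## 3. Asymptotic behavior of regression estimates

We use the following conditions.

- (A1) For some $\sigma>0$, $E\{\exp(|\epsilon_i|/\sigma)\mid X_i=x\}\le2$ for all $i$ and $x$.
- (A2) The $X_i$ have a common density that lies between two positive constants on the cube.
- (A3) Given $X_i=x$, the error $\epsilon_i$ has a density bounded uniformly in $i$ and $x$.

Condition (A1) is equivalent to the moment condition of Kim *et al*. Condition (A3) is needed only for lower bounds.

The letters $c$ and $C$ denote positive constants that are independent of $n$ and may change from line to line. *With high probability* means with probability at least $1-Cn^{-2}$ for all large $n$. Rectangles are axis-parallel. For a set $E$, let $N(E)$ be the number of observations in it and $\epsilon(E)$ the sum of their errors. We write $N_t=N(t)$.

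Under (A1), Bernstein's inequality states that for fixed weights $w_i$, conditionally on the predictors,

$$\Big|\sum w_i\epsilon_i\Big|\le C\Big\{\Big(u\sum w_i^2\Big)^{1/2}+u\max|w_i|\Big\} \tag{2}$$

with probability at least $1-2e^{-u}$.

For a rectangle $t$ with regressors $J$, let $\Gamma(x)$ be the column vector of monomials in $\mathcal P_J$. Define

$$G_t=\sum_{X_i\in t}\Gamma(X_i)\Gamma(X_i)^T,\qquad \kappa_t=N_t\sup_{x\in t}\Gamma(x)^TG_t^{-1}\Gamma(x),\qquad e_t=\inf_{P\in\mathcal P_J}\sup_t|g-P|.$$

**Theorem 1.** *Assume (A1). With high probability, for every rectangle $t$ and every $J$ such that $G_t$ is nonsingular,*

$$\sup_t|\hat g_t-g|\le(1+\kappa_t^{1/2})e_t+C\Big\{\Big(\frac{\kappa_t\log n}{N_t}\Big)^{1/2}+\frac{\kappa_t\log n}{N_t}\Big\}. \tag{3}$$

**Proof.** Condition on the predictors and put $\phi=G_t^{-1/2}\Gamma$, so that $|\phi|\le(\kappa_t/N_t)^{1/2}$ on $t$. For $P\in\mathcal P_J$,

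$$\hat g_t(x)-P(x)=\phi(x)^T\sum_{X_i\in t}\phi(X_i)(g-P)(X_i)+\phi(x)^T\sum_{X_i\in t}\phi(X_i)\epsilon_i .$$

The coordinates of $\phi$ are orthonormal on the data in $t$. The first sum therefore has length at most $N_t^{1/2}\sup_t|g-P|$. The second depends only on $J$ and on the set of observations in $t$, and there are at most $(n+1)^{2d}$ such sets. Apply (2) to each of its coordinates with $u=C\log n$ and take a union bound. ■

To recover the theorem of Kim *et al*., let $\lambda_t$ be the smallest eigenvalue of their Gram matrix. We read that matrix as divided by $N_t$, since otherwise their condition would allow a single observation to determine a slope. Their basis functions are bounded by one on $t$, so $\kappa_t\le D/\lambda_t$. Also, $e_t$ is at most the oscillation of $g$ on $t$. Thus (3) gives their conclusion, and it permits the eigenvalues to tend to zero slowly.

**Lemma 1.** *Assume (A2). There are constants $A,\kappa\ge1$ such that, with high probability, every rectangle $t$ satisfies*

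$$cn\operatorname{vol}(t)-C\log n\le N_t\le Cn\operatorname{vol}(t)+C\log n, \tag{4}$$

*and, if $N_t\ge A\log n$, has $G_t$ nonsingular and $\kappa_t\le\kappa$ for every $r$ and $J$.*

**Proof.** The sets $\{x\in t:|P(x)|>z\}$, with $P$ of degree at most $m$ and $z$ real, form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron *et al*., 2005, Theorem 5.1) give (4) for all these sets.

Polynomials of degree at most $m$ with supremum norm one on the cube have uniformly bounded gradients. By rescaling, a nonzero $P$ satisfies $|P|>\frac12\sup_t|P|$ on at least a fixed fraction of $t$. If $N_t\ge A\log n$ with $A$ large, two applications of (4) show that this subset holds at least $cN_t$ observations. Hence $\sum_{X_i\in t}P(X_i)^2\ge cN_t\sup_tP^2$, which is the claim. ■

Let $\mathcal H(s,\Lambda)$ be the class of functions whose partial derivatives of order less than $s$ are bounded by $\Lambda$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $\Lambda$. Define the error of the best tree in hindsight by

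$$\Delta_n=\inf_T\|\hat g_T-g\|.$$

**Theorem 2.** *Assume (A1) and (A2), and let $\tau$ be sufficiently large in terms of $d$, $m$ and the constants in these conditions. If $g$ is continuous, then $\|\hat g_{\hat T}-g\|\to0$ almost surely. If $1\le s\le m+1$ and $g\in\mathcal H(s,\Lambda)$, then with high probability*

$$\|\hat g_{\hat T}-g\|\le\Delta_n+C(\log n/n)^{s/(2s+d)}\le C'\rho_n. \tag{5}$$

*The constants are uniform over $\mathcal H(s,\Lambda)$.*

**Proof.** Moving a split slightly to the right changes no fitted polynomial. Since $g$ is continuous, rational splits therefore suffice in the definition of $\Delta_n$. The triangle inequality gives

$$\|\hat g_{\hat T}-g\|\le\Delta_n+2\|\tilde g-g\|+1/n.$$

Let $b_j$ be the largest $e_t$, with $r=d$, among the dyadic cubes of side $2^{-j}$. It is nonincreasing in $j$. Theorem 1 and Lemma 1 give $\|\tilde g_j-g\|\le C_*(b_j+v_j)$ for all $j\le j_n$. Let $j$ be the first index with $b_j\le v_j$, or $j_n$ if there is none. If $\tau\ge4C_*$, this index passes the test in Step 2, so $\|\tilde g-g\|\le C(b_j+v_j)$.

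For continuous $g$, this bound is at most $C(b_{j_n}+v_{j_n})\to0$. The dyadic partition of level $j_n$, with any $r$ regressors, likewise shows that $\Delta_n\to0$. The Borel–Cantelli lemma gives the first assertion.

For $g\in\mathcal H(s,\Lambda)$ we have $b_j\le C2^{-js}$, which gives the first inequality in (5). Now take a regular grid whose sides are of order $\rho_n^{1/s}$ in the first $r$ variables and of order $\rho_n$ in the others. Use the first $r$ variables as regressors. Freezing the others and applying Taylor's theorem gives $e_t\le C\rho_n$. Lemma 1 gives $N_t\ge cn\rho_n^\nu=c\rho_n^{-2}\log n$ and $\kappa_t\le\kappa$. Thus $\Delta_n\le C\rho_n$ by (3). The second inequality follows because $d/s\le\nu$. ■

## 4. Noise in the leaf nodes

In this section we condition on the predictors and assume only that no two agree in any coordinate. We allow some leaves to carry no model, or to be empty. For a leaf with a model, let $Q_t$ be the squared length of the orthogonal projection of its error vector onto the model space.

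Given $\kappa\ge1$ and $0<\delta<1$, call a leaf *quiet* if it has a model and

$$(Q_t\le\delta\ \text{ and }\ \kappa_t\le\kappa)\qquad\text{or}\qquad Q_t\le\delta^{\sqrt{N_t}}.$$

**Theorem 3.** *Assume (A1), (A3) and $D\ge3$, and fix $\kappa\ge1$. For every sufficiently small $\beta>0$ there are constants $\delta$ and $C$, independent of the design, with the following property. For each $k\ge1$ and $u>0$, with probability at least $1-e^{-u}$, every tree satisfies*

$$\sum_t(N_t/k)^\beta\le C\Big\{\sum_{t\text{ not quiet or }N_t>k}(N_t/k)^\beta+1+u\Big\}. \tag{6}$$

The role of $D\ge3$ can be seen informally. Locating a split to within $y$ observations offers about $N_t/y$ choices per leaf, whereas $Q_t\le y/N_t$ has probability at most of order $(y/N_t)^{D/2}$. The difficulty is that leaves share faces and may have very different sizes.

### 4.1. *Counting trees*

Fix positive integers $q$ and $B$ with $B\ge2d$ or $B=q=1$, and suppose that $y=Bq\le n$. A *marked tree* is a tree in which some leaves with $N_t\ge y$ are marked. Put

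$$S_y=\sum_t\min(1,N_t/y),\qquad H_y=\sum_t\log_+(N_t/y).$$

We identify nodes with the sets of observations they contain. Wager and Walther (2015) bracket single leaves between inner and outer rectangles. The next lemma brackets all the marked leaves jointly, using code lengths as in model selection (Barron *et al*., 1999).

**Lemma 2.** *Any family of marked trees can be divided into classes, each assigned a number $\ell\ge0$, such that $\sum e^{-\ell}\le1$ and each class has the following properties.*

*(a) Every member satisfies $\ell\le\frac98H_y+CS_y$, where $C$ depends only on $d$ and $B$.*

*(b) The members have the same number $K'\le S_y$ of marked leaves. These can be listed as $t_1(T),\dots,t_{K'}(T)$, with regressors independent of $T$, so that the sets $I_l=\bigcap_Tt_l(T)$ and $O_l=\bigcup_Tt_l(T)$ satisfy $|O_l\setminus I_l|\le2d(q-1)$.*

*(c) No observation belongs to more than $2^d$ of the $O_l$.*

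**Proof.** Call a node *heavy* if it holds at least $y$ observations. A heavy node is a *fork* if it has two heavy children and a *tip* if it has none. The forks and tips form a binary tree, the *skeleton*, with $K$ tips and $K-1$ forks. All marked leaves are tips.

Each skeleton node $w$ is reached from a node $w'$, which is the root or a child of a fork, by passing zero or more times to the only heavy child. Put $p_w=N_{w'}-N_w$. The leaves within any tip contribute at least one to $S_y$. The $p_w$ count distinct observations, all lying in leaves that are not heavy. Hence

$$K\le S_y,\qquad \sum_wp_w\le yS_y. \tag{7}$$

We encode the shape of the skeleton, the marks and their regressors, and the quantities described below. Working down from the root, the code determines sets $A'_w\supset w'$ and $A_w\supset w$ such that $|A'_w\setminus w'|\le(2d+1)q$ and at most $q-1$ points of $A_w$ lie beyond each of the $2d$ faces of $w$. When $w'$ is the root, $A'_w$ is the whole sample.

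To pass from $A'_w$ to $A_w$, suppose that $f$ points of $A'_w$ lie beyond a given face of $w$. Record $\lfloor f/q\rfloor$, which is at most $2d+1+p_w/q$. Delete the $q\lfloor f/q\rfloor$ outermost points of $A'_w$ in that direction. Doing this for all faces simultaneously leaves $A_w$.

At a fork $w$, record the split variable, which child is smaller, and $z_w=\lfloor n_w/q\rfloor$, where $n_w$ is the size of that child. Order $A_w$ by the split variable, starting from the side of the smaller child. That child lies among the first $(z_w+2d+1)q$ points, and the other child avoids the first $z_wq$ points. This gives the two new sets $A'$, each with excess at most $(2d+1)q$.

A class consists of the trees with the same code. Assign length $(2K-1)\log2$ to the shape and a constant length to each label from a finite list. Assign length $(j+1)\log2$ to a recorded value $j=\lfloor f/q\rfloor$, and length $\frac98\log z_w+\log\sum_{z\ge1}z^{-9/8}$ to $z_w$. The total lengths $\ell$ then satisfy $\sum e^{-\ell}\le1$. By (7),

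$$\ell\le\tfrac98\sum_{\text{forks}}\log(n_w/y)+CS_y.$$

If a fork $w$ has children of sizes $N_1$ and $N_2$, then

$$\log(n_w/y)\le\log(2N_1/y)+\log(2N_2/y)-\log(2N_w/y).$$

Sum over the forks and use $\log N_{w'}\le\log N_w+p_w/y$. The sum telescopes to at most $\sum_{\text{tips}}\log(2N_w/y)+S_y$. A tip is either a leaf or has fewer than $2y$ observations, so this is at most $H_y+CS_y$. This proves (a).

In every member of a class, a tip $w$ is contained in $A_w$. It also contains what remains of $A_w$ after the $q-1$ outermost points in each of the $2d$ directions are removed. This proves (b). Since $y>2d(q-1)$, each tip also contains an observation that belongs to it in every member.

Fix an observation. Call a fork *ambiguous* if the observation falls on different sides of its split point in different members. Suppose that one fork lies below another and both split the same variable. One child of the lower fork lies between the two split points, and it contains a tip. Some fixed observation therefore separates the two split points in every member, so the forks cannot both be ambiguous. Each path thus has at most $d$ ambiguous forks, which proves (c). ■

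### 4.2. *A single scale*

We use three known facts.

First, if independent variables have densities bounded by $M$, their orthogonal projection onto a $D$-dimensional subspace has density at most $(CM)^D$ (Rudelson and Vershynin, 2015, Theorem 1.1).

Second, if the $f_l$ are nonnegative functions of independent variables, and each variable enters at most $p$ of them, then $E\prod f_l\le\prod(Ef_l^p)^{1/p}$ (Finner, 1992).

Third, under (A1), for $p\ge2$ and $R$ ranging over rectangles,

$$E\max_R\Big|\sum_{X_i\in R}w_i\epsilon_i\Big|^p\le C_pE\Big(\sum w_i^2\epsilon_i^2\Big)^{p/2}\le C_p'\Big(\sum w_i^2\Big)^{p/2}.$$

The first inequality follows from symmetrization and the entropy bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.5 and Theorem 2.6.4). The second is Jensen's inequality.

**Lemma 3.** *Under the assumptions of Theorem 3, let $B=\lceil4d\kappa\rceil$ and $y=Bq$. With probability at least $1-2e^{-u}$, for every tree and every set $\mathcal L$ of its leaves with $N_t\ge y$ and $\kappa_t\le\kappa$,*

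$$\sum_{t\in\mathcal L}\min\{\log(1/Q_t),\log(N_t/y)\}\le0.9H_y+CS_y+u. \tag{8}$$

*With probability at least $1-e^{-u}$, for every tree and every set $\mathcal L$ of leaves with models,*

$$\sum_{t\in\mathcal L}\log(1/Q_t)\le H_1+CS_1+u. \tag{9}$$

**Proof.** Inequality (8) is trivial if $y>n$. Otherwise apply Lemma 2 to the trees whose marked leaves have $\kappa_t\le\kappa$. Fix a class and an index $l$, and omit $l$ from the notation.

For any member, the marked leaf $t$ satisfies $G_t-G_I\preceq(2dq\kappa/N_t)G_t\preceq G_t/2$ and $|I|\ge N_t/2$. Put $\phi_i=G_I^{-1/2}\Gamma(X_i)$. Each $i\in O$ lies in this leaf for some member, so $|\phi_i|^2\le2\kappa/|I|$. Hence $\sum_{O\setminus I}|\phi_i|^2\le y/|I|$. Define

$$Z=\sum_{i\in I}\phi_i\epsilon_i,\qquad V=(|I|/y)^{1/2}\max_R\Big|\sum_{i\in O\setminus I,\ X_i\in R}\phi_i\epsilon_i\Big|.$$

These variables are the same for all members of the class. Since $|\sum_{i\in t}\phi_i\epsilon_i|^2\le2Q_t$, we have

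$$|Z|^2\le4(1+V^2)\max(Q_t,y/N_t).$$

The left side of (8) is therefore at most $\sum_l\{\log|Z_l|^{-2}+\log(1+V_l^2)+\log4\}$.

The $Z_l$ are independent, because the $I_l$ are disjoint. They have bounded densities on $\mathbb R^D$ by the first fact. As $8/3<D$, it follows that $E\prod|Z_l|^{-8/3}\le C^{K'}$. The $V_l$ have bounded moments of every order by the third fact. Lemma 2(c) and the second fact then give $E\prod(1+V_l^2)^{20}\le C^{K'}$.

By Markov's inequality, outside an event of probability $2e^{-\ell-u}$, the left side of (8) is at most

$$\left(\tfrac34+\tfrac1{20}\right)(\ell+u)+CK'.$$

Sum the probabilities over the classes and use Lemma 2(a) to obtain (8).

For (9), use Lemma 2 with $B=q=1$. Then $I=O=t$ and $|Z|^2=Q_t$, so only the bound on the $Z_l$ is needed. ■

### 4.3. *Combining the scales*

**Proof of Theorem 3.** Let $\beta\le1/4$ and $y_j=B2^j$ for $j\ge0$, with $B$ as in Lemma 3. Put

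$$\Psi(x)=\sum_jy_j^\beta\log_+(x/y_j).$$

Summing geometric series gives $\Psi(x)\le C_\beta x^\beta$ and $\sum_jy_j^\beta\min(1,x/y_j)\le4x^\beta/\beta$. If $x\ge x_0=Be^{3/\beta}$, the interval $[xe^{-3/\beta},xe^{-1/\beta}]$ contains at least $1/\beta$ of the $y_j$. Hence $\Psi(x)\ge e^{-3}x^\beta/\beta^2$ for $x\ge x_0$.

Divide the quiet leaves with $N_t\le k$ into two sets. Let $\mathcal L_1$ consist of those with $\kappa_t\le\kappa$ and $N_t\ge x_0$, and let $\mathcal L_2$ contain the rest.

For each $y_j\le k$, apply (8) to the leaves of $\mathcal L_1$ with $N_t\ge y_j$, using $u+\log(8k/y_j)$ in place of $u$. Apply (9) to $\mathcal L_2$ with $u+1$. The total exceptional probability is at most $e^{-u}$.

Multiply the inequality at scale $y_j$ by $y_j^\beta$ and add all the inequalities. Quiet leaves have $Q_t\le\delta$, and $\min\{\log(1/\delta),\log_+z\}=\log_+z-\log_+(\delta z)$. We obtain

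$$\sum_{\mathcal L_1}\{\Psi(N_t)-\Psi(\delta N_t)\}+\sum_{\mathcal L_2}\log\frac1{Q_t}\le\sum_t\Big\{0.9\Psi(N_t)+\frac{C_0}{\beta}N_t^\beta\Big\}+C_\beta k^\beta(1+u), \tag{10}$$

where $C_0$ does not depend on $\beta$ or $\delta$.

Take any $\beta$ with $0.1e^{-3}\beta^{-2}\ge C_0/\beta+2$. Each summand on the right of (10) is then at most $C_1N_t^\beta$ for some constant $C_1$. Choose $\delta$ so small that $\Psi(\delta x)\le x^\beta$ for all $x$ and $\log(1/\delta)\ge(C_1+1)x_0^\beta$.

For a leaf in $\mathcal L_1$, the left summand now exceeds the right summand by at least $N_t^\beta$. The same holds in $\mathcal L_2$, where either $N_t<x_0$ or $Q_t\le\delta^{\sqrt{N_t}}$. Thus

$$\sum_{t\in\mathcal L_1\cup\mathcal L_2}N_t^\beta\le C_1\sum_{t\notin\mathcal L_1\cup\mathcal L_2}N_t^\beta+C_\beta k^\beta(1+u),$$

which gives (6). ■

### 4.4. *Sums over unions of leaves*

**Lemma 4.** *Assume (A1), and fix $0<\beta\le1/4$ and $C_2\ge1$. With high probability the following holds for every rectangle $W$, every integer $1\le k\le n$, and every tree with*

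$$\sum_t\{N(t\cap W)/k\}^\beta\le C_2\log n. \tag{11}$$

*If $E$ is a union of some of the sets $t\cap W$, and $N(E)\le xk\log n$ with $1/k\le x\le1$, then $|\epsilon(E)|\le Cx^{1/4}k^{1/2}\log n$.*

**Proof.** We use chaining. Apply Lemma 2 to the observations in $W$ at the scales $y_0=1$, with $B=1$, and $y_j=d2^j$ for $j\ge1$, with $B=2d$. At scale $y_j$, mark the pieces of $E$ that hold at least $y_j$ observations. Let $E_j$ be the union of their inner sets $I_l$, or the empty set if $y_j>N(W)$. Then $E_0$ consists of all the observations in $E$.

Put $u_j=C_2(k/y_j)^\beta\log n$. By (11), $S_{y_j}\le u_j$ and $H_{y_j}\le u_j/\beta$. Hence $\ell\le Cu_j$, and $E_j$ belongs to a family of at most $e^{Cu_j}$ sets determined by $W$, $k$ and the design. Also $|E_0\setminus E_j|\le y_jS_{y_j}\le y_ju_j$.

Let $j^*$ be the last index with $y_{j^*}\le xk$, and redefine $E_{j^*+1}$ to be empty. For $j\le j^*$, the difference $\epsilon(E_j)-\epsilon(E_{j+1})$ is one of at most $e^{Cu_j}$ signed sums, each having at most $4dy_ju_j$ terms. Since $u_j\ge\log n$, inequality (2) bounds all these sums by $Cy_j^{1/2}u_j$ with high probability, simultaneously in $W$, $k$ and $j$. Adding over $j\le j^*$ gives $Cx^{1/2-\beta}k^{1/2}\log n$. ■

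## 5. Limits to prediction accuracy

We return to trees in which every leaf has a model. No restriction is placed on the sizes or shapes of the leaves, or on how they are chosen.

**Theorem 4.** *Assume (A1)–(A3) and $D\ge3$.*

*(a) Let $1\le s\le m+1$ and $\Lambda>0$. There are $c>0$ and functions $g_n\in\mathcal H(s,\Lambda)$ such that, when $g=g_n$, we have $\Delta_n\ge c\rho_n$ with high probability.*

*(b) Let $g\in C^{m+1}[0,1]^d$ and put $s=m+1$ in (1). If the $2d$ derivatives $\partial g/\partial x_j$ and $\partial^{m+1}g/\partial x_j^{m+1}$ vanish nowhere, then $\Delta_n\ge c\rho_n$ with high probability.*

*(c) If the derivatives in (b) are only assumed to be nonzero at one common point, then $\Delta_n\ge cn^{-1/(2+\nu)}$ with high probability.*

**Proof.** Let $\theta\in(0,1)$ be a small constant. Put $\eta=\theta\rho_n$ in (a) and (b), and $\eta=\theta n^{-1/(2+\nu)}$ in (c). A large constant $L$ will appear in Step 5. The constants $c$ and $C$ below depend on neither $\theta$ nor $L$, and $n$ is taken large after both are fixed. We suppose that some tree has $\|\hat g_T-g\|\le\eta$, and derive a contradiction on an event of high probability that does not depend on the tree.

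*Step 1: the leaves are small.* In (a) and (b) there is a constant $\gamma$ such that side $j$ of each leaf $t$ is at most $\gamma\eta^{1/s}$ if $j\in J_t$, and at most $\gamma\eta$ otherwise.

In (b), take a finite difference of $g-\hat g_t$ along that side, of order $p=m+1$ or $p=1$, respectively. With step $h$, its absolute value is at least $ch^p$ and at most $2^p\eta$.

In (a), let

$$g_n(x)=\zeta\sum_{j=1}^d\{2x_j+h^s\sin(x_j/h)\},\qquad h=(2\eta/\zeta)^{1/s}.$$

For a small constant $\zeta$ and $h\le1$, this function belongs to $\mathcal H(s,\Lambda)$. Its first partial derivatives are at least $\zeta$, which bounds the sides with $j\notin J_t$. A side with $j\in J_t$ cannot contain $m+2$ consecutive extrema of the sine. Indeed, $D\ge3$ implies $m\ge1$, so the difference of order $m+1$ at these points would have absolute value $2^{m+2}\eta$.

*Step 2: small leaves are quiet.* Take $A$ and $\kappa$ from Lemma 1. Choose $\beta\le1/4$ and $\delta$ so that Theorem 3 holds with both exponents $\beta$ and $\beta/2$. Put $k_0=\delta\eta^{-2}$.

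In each leaf, the errors and the values of $\hat g_t-g$ have the same projection onto the model space, which contains the constants. Hence

$$Q_t\le N_t\eta^2,\qquad|\epsilon(t)|\le N_t\eta.$$

Every leaf with $N_t\le k_0$ is therefore quiet. If $N_t\ge A\log n$, this follows from Lemma 1. Otherwise it follows from $A\eta^2\log n\le\delta^{\sqrt{A\log n}}$.

Apply Theorem 3 to the observations in each rectangle $R$, for every integer $k\le n$, with $u=C\log n$. In doing so, remove the models from leaves not contained in $R$. With high probability, for all $R$, all integers $1\le k\le k_0$ and $\alpha\in\{\beta,\beta/2\}$,

$$\sum_t\Big\{\frac{N(t\cap R)}k\Big\}^\alpha\le C\Big[\sum_{t\not\subset R}\Big\{\frac{N(t\cap R)}k\Big\}^\alpha+\frac{N(R)}k+\log n\Big]. \tag{12}$$

We can now prove (c). The derivatives are bounded away from zero on some cube $U$, so Step 1 applies to $t\cap U$. A leaf that meets the concentric cube of half the side must then lie in $U$. By (4) it has $N_t\le C\theta^2\eta^{-2}$, and such leaves together hold at least $cn$ observations. Take $R=[0,1]^d$, $k=\lfloor k_0\rfloor$ and $\alpha=\beta$ in (12). The left side is at least $c\theta^{-2(1-\beta)}n/k$ and the right side is at most $Cn/k$. This is impossible for small $\theta$.

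The rest of the proof concerns (a) and (b). We find a small window in which the errors have an unusually large sum, and show that the tree cannot absorb it.

*Step 3: some windows have large error sums.* Choose $b>0$ so small that $\rho_n^{1/s}\le n^{-2b}$ and, if $s>1$, also $\rho_n^{1-1/s}\le n^{-2b}$. Put $a=b\beta/(2d+4)$.

Suppose that equally spaced cuts divide a rectangle into $M\ge n^{3a/4}$ congruent *windows*, each with at least $n^b$ observations. We claim that, with high probability, in every such division more than $Mn^{-a}$ windows satisfy

$$\epsilon(W)\ge c_0\{N(W)\log n\}^{1/2}, \tag{13}$$

where $c_0>0$ is independent of $\theta$ and $L$.

Condition on the predictors. By (A1) and (A3), the errors have bounded third absolute moments and variances bounded away from zero. For small $c_0$, the Berry–Esseen theorem gives (13) probability at least $2n^{-a/2}-Cn^{-b/2}\ge n^{-a/2}$. The windows are independent, so Chernoff's bound limits the failure probability for one division to $\exp(-n^{a/4}/8)$.

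It remains to count the divisions. Each side has at most $n$ parts. Once their number is fixed, the allocation of observations along that side is determined by the signs of at most $n(n+1)$ affine functions of its two endpoints. There are thus at most $n^C$ allocations, and the claim follows.

*Step 4: a node whose large leaves all have the same orientation.* If $s=1$ or $r=d$, let $v$ be the root, let $J_0$ be any set of $r$ variables, and call no leaf stray.

Otherwise call a side *long* if its length is at least $n^a\eta$. The root has at least $r+1$ long sides, while a leaf has at most $r$. Choose a node $v$ that has at least $r+1$ long sides but whose children do not. It has exactly $r+1$, and it is split along one of them, whose length is less than $2n^a\eta$. Let $J_0$ consist of the other $r$ long directions. Call a leaf $t\subset v$ *stray* if $J_t\ne J_0$.

A stray leaf has a regressor outside $J_0$, and its side in that direction is less than $2n^a\eta\le2n^{-b}\eta^{1/s}$. Since $n\eta^\nu\le\theta^2\eta^{-2}\log n$, inequality (4) gives

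$$N_t\le Cn^{-b}\eta^{-2}\log n\qquad\text{for stray }t. \tag{14}$$

In all cases, each leaf in $v$ has volume at most $Cn^{-a}\operatorname{vol}(v)$. As leaves are nonempty, $N_v\ge cn^a$. Then (4) gives $N_t/N_v\le Cn^{-a}\log n$, so

$$\sum_{t\subset v}(N_t/N_v)^\beta\ge(cn^a/\log n)^{1-\beta}.$$

If all these leaves were quiet, the application of Theorem 3 in Step 2, with $R=v$ and $k=N_v$, would bound this sum by $C\log n$. Hence $v$ contains a leaf with more than $k_0$ observations. By (14), that leaf is not stray.

*Step 5: stray leaves are negligible near most windows.* Measure lengths in units of $\gamma\eta^{1/s}$ in the directions of $J_0$, and in units of $\gamma\eta$ in the others. Leaves in $v$ that are not stray have all sides at most one.

Cut each side of $v$ longer than $L\ge2$ into equal parts of length between $L/2$ and $L$. This gives $M\ge n^a/(\gamma L)$ windows. Put $N^*=n\operatorname{vol}(v)/M$ and $k=\lceil N^*/\log n\rceil$. Each window has at least the volume of the large leaf found in Step 4, so

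$$c\eta^{-2}\le N^*\le CL^d\theta^2\eta^{-2}\log n. \tag{15}$$

By (4), every window has $cN^*\le N(W)\le CN^*$, and Step 3 applies. We take $\theta$ small enough, given $L$, that $k\le k_0$.

For a window $W$, let $W_i$ be the rectangle of points of $v$ within $i$ units of $W$ in each coordinate. Then $N(W_i)/k\le C(1+i)^d\log n$. Put $i_n=\lceil(\log n)^2\rceil$, and call $W$ *clean* if

$$\sum_{t\text{ stray},\ t\cap W_{i_n}\ne\emptyset}(N_t/k)^\beta\le1.$$

Inequality (12) with $R=v$ and $\alpha=\beta/2$ gives $\sum_{t\subset v}(N_t/k)^{\beta/2}\le CM\log n$. By (14) and (15), stray leaves have $N_t/k\le n^{-b+o(1)}$. Consequently

$$\sum_{t\text{ stray}}(N_t/k)^\beta\le Mn^{-b\beta/2+o(1)}.$$

A stray leaf has sides of at most $Cn^a$ units, so it meets $W_{i_n}$ for at most $Cn^{ad}$ windows. Since $ad-b\beta/2=-2a$, at most $Mn^{-a}$ windows are not clean. By Step 3, some clean window $W$ satisfies (13). Fix it.

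*Step 6: the tree is simple near $W$.* Put $F_i=\sum_{t\subset W_i}(N_t/k)^\beta$. A leaf that meets $W_i$ is either stray or contained in $W_{i+1}$. For $i<i_n$, inequality (12) therefore gives

$$F_i\le C\{F_{i+1}-F_i+(1+i)^d\log n\}.$$

Adding $CF_i$ to both sides, which is the hole-filling device of Widman (1971), yields

$$F_i\le\frac{C}{C+1}F_{i+1}+(1+i)^d\log n.$$

Since $F_{i_n}\le n$, iteration gives $F_1\le C\log n$. The left side of (11) is at most $F_1+1$. Thus (11) holds with a constant $C_2$ independent of $\theta$ and $L$.

*Step 7: the contradiction.* Let $E$ be the part of $W$ covered by leaves not contained in $W$. The stray leaves contribute at most $k$ observations to $E$, because $W$ is clean. The rest of $E$ lies within one unit of a face of $W$, in a direction in which $v$ was cut. It is thus covered by at most $2d$ slabs, each of volume at most $(2/L)\operatorname{vol}(W)$. By (4), $N(E)\le(C/L)k\log n$.

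Apply Lemma 4 to $E$, and use $|\epsilon(t)|\le N_t\eta$ for the leaves inside $W$. Together with (15), this gives

$$|\epsilon(W)|\le CL^{-1/4}k^{1/2}\log n+\eta N(W)\le C(L^{-1/4}+\theta L^{d/2})\{N(W)\log n\}^{1/2}.$$

Choosing first $L$ large and then $\theta$ small contradicts (13). ■

Theorems 2 and 4(a) show that (1) is the exact worst-case rate, including the logarithm. Part (b) applies to $g(x)=\exp(x_1+\cdots+x_d)$, so smoothness beyond $m+1$ does not improve it. Part (c) shows that the method of Section 2 is typically optimal in the constant as well.

**Corollary 1.** *Assume (A1)–(A3), $D\ge3$ and $r<d$, and take $\tau$ as in Theorem 2. For every $g$ in an open dense subset of $C^{m+1}[0,1]^d$,*

$$\frac{\|\hat g_{\hat T}-g\|}{\inf_T\|\hat g_T-g\|}\to1\quad\text{almost surely.}$$

**Proof.** The condition in Theorem 4(c) is open, and any function in $C^{m+1}$ can be made to satisfy it by adding an arbitrarily small polynomial. With $s=m+1>1$ and $r<d$, we have $d/s<\nu$. The remainder in the first inequality of (5) is therefore $o(n^{-1/(2+\nu)})$. Apply Theorem 4(c) and the Borel–Cantelli lemma. ■

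## 6. Conclusions

We asked how much accuracy is lost through the form of a visualizable tree. Under (A1)–(A3), the best two-regressor linear tree has worst-case uniform error of order $(\log n/n)^{1/(d+1)}$ over $\mathcal H(2,\Lambda)$. This is faster than the rate $(\log n/n)^{1/(d+2)}$ known for shape-regular trees with constant leaves. For $d\ge3$ it is slower than the unrestricted minimax rate, and no rule for choosing splits or regressors can close the gap.

The results have limits. The method of Section 2 is a theoretical construction, and its threshold $\tau$ requires bounds on the error scale and the design density. We do not show that the greedy algorithm of Kim *et al*. attains the rate. The lower bound concerns untruncated least squares fits on recursive axis-parallel partitions in fixed dimension. It does not cover constant or simple linear leaves, which have fewer than three coefficients.
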